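\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\rep}{\tilde{\mathcal{V}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Approximate Dynamic Programming in Polynomial Time\\ When the Samples Cover Only One Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust approximate dynamic programming (DRADP) maximizes a lower bound on the return, so its error depends on how well the features describe a single good policy. It is, however, an NP-hard program with constraints at every state. This paper shows that its guarantee can be attained in polynomial time, from samples that cover only that same policy. Given a simulator and states drawn from a distribution $\mu$, our method computes a policy whose return is at least the DRADP bound, less $\epsilon$, of every deterministic policy whose transition probabilities are at most $C\mu$. The other actions may have arbitrary dynamics, and neither Bellman completeness nor realizability is assumed. Two lower bounds delimit the result. Exponentially many samples are needed if the good policy is covered only along its own trajectories. Under a standard cryptographic assumption, polynomial time is impossible if only two-step transitions are covered, even when this holds for all policies.
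\end{abstract}

\section{Introduction}

A guarantee for approximate dynamic programming (ADP) in a large Markov decision process (MDP) usually rests on two assumptions. The features must represent certain value functions, and the samples must cover the behavior of certain policies. A practitioner may know roughly what a good policy does, and may choose both the features and the samples accordingly. Little is typically known about the bad policies. One would therefore like both assumptions to concern one good policy only.

Distributionally robust ADP (DRADP) achieves this for the features \citep{petrik12}. It maximizes a lower bound $\tilde\rho(\pi)$ on the return $\rho(\pi)$, and so it performs well whenever the bound is tight for one good policy. Two difficulties remain. The optimization is a bilinear program, which is NP-hard in general. The analysis also uses the constraints at all states, and defers the sampling to the theory of approximate linear programming. That theory samples from the optimal policy, but what it controls is the error of the value function \citep{farias04}. The computed policy may still move to unsampled states, where its values are wrong.

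This paper removes both difficulties when a simulator is available. Let $\mu$ be any distribution from which states can be drawn. We give a method that, in every MDP, computes a policy $\hat\pi$ such that with high probability
\begin{equation}\label{eq:intro}
\rho(\hat\pi)\;\ge\;\max\bigl\{\tilde\rho(\pi)\;:\;\pi \text{ deterministic},\ P(s,\pi(s),s')\le C\mu(s')\ \ \forall s,s'\bigr\}-\epsilon .
\end{equation}
The running time is polynomial in $C$, $1/\epsilon$, the effective horizon, the numbers of actions and features, and a bound on the norm of the weights. It does not depend on the number of states. In particular, if one covered policy has a value function within $\xi$ of a linear function, then $\hat\pi$ loses at most $2\xi/(1-\gamma)+\epsilon$ against it. The full result, Theorem~\ref{thm:main}, also allows approximate coverage, coverage that begins only after a few steps, and nonlinear function classes.

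The condition in \eqref{eq:intro} is the concentration coefficient of \citet{munos03}, imposed on one policy instead of all. The difference can be large. A regulator that cancels the drift of a noisy system sends every state to nearly the same distribution, while other actions may spread over an exponentially large space.

Earlier guarantees need more on at least one side. Conservative policy iteration \citep{kakade02}, pessimistic offline methods \citep{xie21b} and hybrid methods \citep{song23} need coverage of just one policy, but they place representation conditions on all the policies or Bellman updates that they may meet. \citet{zhan22} need one value function, but also a class that contains the density ratio of the target policy. These methods ask only that an occupancy distribution be covered, which is less than \eqref{eq:intro} asks. We show that this is too little when all that is known is the DRADP bound.

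On the other side are methods that rely on one value function alone. TensorPlan competes with every deterministic policy whose value function is linear \citep{weisz21}. Its query bound is exponential in the number of actions, and without further assumptions the problem is NP-hard \citep{kane22}. \citet{amortila22} obtain an efficient method by asking an expert for its actions. \citet{xie21a} and \citet{mhammedi24} bound the transition probabilities of \emph{all} actions. The efficient method of the latter needs no samples from $\mu$, but it assumes either that all policies have representable values, or that the optimal one does and has an action gap. \citet{krishnamurthy25} use the same access model as we do for policy search in block MDPs. To our knowledge, ours is the first polynomial-time guarantee that uses only state-value features, consults no expert, and places both the representation and the coverage condition on a single policy.

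DRADP is hard because the good action must be guessed at all sampled states jointly. We guess at each sampled state separately, fit one linear function per guess, and take the pointwise maximum. This maximum has more parameters than there are sampled states. It generalizes nevertheless, because a covered transition smooths \emph{every} bounded function. Two Bellman updates of the maximum then bound the unknown DRADP solution from above at every state, including states that $\mu$ never produces. As a result, each failure of the current policy yields a valid linear constraint.

Several ingredients are classical. Keeping one linear function per sampled distribution recalls point-based value iteration \citep{pineau03}. Random grids for bounded transition densities are due to \citet{rust97}, who needs the densities to be known, and the approximate low rank of such kernels is used by \citet{amortila24}. Iterated Bellman inequalities appear, in the opposite and convex direction, in \citet{wang15}. We also use sparse sampling \citep{kearns02} and standard mistake bounds.

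Section~\ref{sec:framework} fixes the notation. Section~\ref{sec:covered} defines the bound that we attain and proves the sampling theorem behind the method. Section~\ref{sec:error} relates the bound to approximation errors. Section~\ref{sec:comp} gives the algorithm and the main theorem, and Section~\ref{sec:lower} proves the lower bounds.

\section{Framework and Notation}\label{sec:framework}

This section describes the model and recalls the DRADP bound. Functions on states are treated as vectors. Inequalities, maxima and the positive part $[\cdot]_+$ apply element-wise, and a scalar added to a vector is added to every element.

An MDP has finite sets of states $\St$ and actions $\Ac$, transition probabilities $P(s,a,s')$, rewards $r(s,a)\in[0,1]$, an initial distribution $\alpha$ and a discount factor $\gamma<1$. We write $H=1/(1-\gamma)$. A policy $\pi$ has transition matrix $P_\pi$, rewards $r_\pi$, value function $v_\pi$ and return $\rho(\pi)=\alpha^\top v_\pi$. The matrix $P_a$ belongs to the constant action $a$, and $v^\star$ and $\rho^\star$ are the optimal value function and return. We use the operators
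\[
L_\pi v=r_\pi+\gamma P_\pi v,\qquad Lv=\max_{\pi}L_\pi v,\qquad \bar Lv=\max\{v,Lv\}.
\]
Thus $\bar L^kv$ is the value of acting for at most $k$ steps and then collecting $v$. The appendix lists the elementary properties of these operators.

A planner may draw a state from $\alpha$ or from a fixed distribution $\mu$. For any state $s$ that it has seen and any action $a$, it may observe $r(s,a)$ and draw a successor from $P(s,a,\cdot)$. Each draw is one \emph{simulator call}. No probabilities are revealed. As with any method based on state values, the computed policy also uses the simulator to choose its actions.

The \emph{representable} functions form a closed set $\rep\subseteq[-B,B]^{\St}$, where $B\ge H$. The main example is the \emph{linear case}
\[
\rep=\{\Phi\theta:\theta\in\mathbb R^d,\ \|\theta\|_2\le B\},
\]
in which the rows $\phi(s)$ of $\Phi$ are observable and $\|\phi(s)\|_2\le1$.

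DRADP evaluates a policy by the worst occupancy distribution that satisfies the flow constraints on the features. The following dual form is due to \citet{petrik12}.

\begin{prop}\label{prop:dual}
For every deterministic policy $\pi$,
\[
\min\bigl\{H u^\top r_\pi: u\ge0,\ \Phi^\top(I-\gamma P_\pi^\top)u=(1-\gamma)\Phi^\top\alpha\bigr\}
=\max\bigl\{\alpha^\top\Phi\theta:\Phi\theta\le L_\pi\Phi\theta\bigr\}.
\]
\end{prop}
\begin{proof}
The two linear programs are dual. The first is feasible at the occupancy distribution of $\pi$, and the second at $\theta=0$.
\end{proof}

When the features span the constants, as DRADP assumes, the constraints force $\one^\top u=1$ and the left side is the DRADP bound of $\pi$. Accordingly, we define
\[
\tilde\rho(\pi)=\max\{\alpha^\top v: v\in\rep,\ v\le L_\pi v\}.
\]
In the linear case this is the original bound as soon as $B$ is at least the norm of an optimal $\theta$.

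\section{Distributionally Robust Bounds with Partial Coverage}\label{sec:covered}

In this section, we define the quantity that our method attains. Coverage enters it as a penalty, so that the main theorem needs no assumption on the MDP. Fix a real number $C\ge1$ and an integer $k\ge0$. The case $k=0$ is the main one.

\begin{defn}\label{def:cert}
The \emph{uncovered mass} of a state--action pair and the \emph{covered Bellman operator} are
\begin{align*}
\beta(s,a)&=\sum_{s'\in\St}\bigl[P(s,a,s')-C\mu(s')\bigr]_+,\\
(L_Cv)(s)&=\Bigl[\max_{a\in\Ac}\bigl(r(s,a)+\gamma(P_av)(s)-3B\beta(s,a)\bigr)\Bigr]_+ .
\end{align*}
A function $v\in\rep$ is a \emph{certificate} of depth $k$ if $v\le\bar L^kL_C^2v$. The \emph{covered bound} $\tilde\rho_{C,k}$ is the maximum of $\alpha^\top[v]_+$ over such certificates, or zero if there is none.
\end{defn}

By monotonicity, every $v\in\rep$ with $v\le L_Cv$ is a certificate of depth zero. For this it suffices that each state with $v(s)>0$ has one action that satisfies both $P(s,a,\cdot)\le C\mu$ and $v(s)\le r(s,a)+\gamma(P_av)(s)$. The planner is not told which actions these are, and it never evaluates $\beta$ or $L_C$.

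The next theorem turns finitely many inequalities at sampled states into an inequality at every state. It holds simultaneously for all bounded functions $U$, however they depend on the sample.

\begin{thm}\label{thm:sampling}
Fix $v\in[-B,B]^{\St}$, $\eta>0$ and $\delta\in(0,1)$. Draw $s_1,\dots,s_N$ independently from $\mu$, where
\[
N\ge (CB/\eta)^2\bigl(32C+\ln(3/\delta)\bigr).
\]
With probability at least $1-\delta/3$, every $U\in[0,B]^{\St}$ that satisfies
\begin{equation}\label{eq:anchors}
(P_aU)(s_j)\ge(P_av)(s_j)-4\eta\qquad\text{for all } j\le N,\ a\in\Ac
\end{equation}
also satisfies $L_C^2v\le L^2U+5\eta$ on all of $\St$.
\end{thm}

\begin{proof}
Let $\pi(s)$ attain the maximum over actions in $(L_Cv)(s)$. Put $\beta_\pi(s)=\beta(s,\pi(s))$ and $\bar P(s,s')=\min\{P_\pi(s,s'),C\mu(s')\}$. None of these depends on the sample. For $g\in[-2B,B]^{\St}$ define
\[
\psi_g=\bar Pg-2B\beta_\pi,\qquad e_g=[\psi_g-4\eta]_+\in[0,B]^{\St}.
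\]
The matrix $P_\pi-\bar P$ is nonnegative and has row sums $\beta_\pi$. Therefore
\begin{equation}\label{eq:psi}
\psi_g\le P_\pi g\le\psi_g+3B\beta_\pi .
\end{equation}

We first show that the functions $e_g$ generalize uniformly. Let $\sigma_1,\dots,\sigma_N$ be independent random signs and let $S\sim\mu$. Then
\begin{align*}
\E\sup_g\frac1N\sum_j\sigma_je_g(s_j)
&\le\E\sup_g\frac1N\sum_j\sigma_j(\bar Pg)(s_j)
\le\frac{2B}N\sum_{s'}\E\Bigl|\sum_j\sigma_j\bar P(s_j,s')\Bigr|\\
&\le\frac{2B}{\sqrt N}\sum_{s'}\sqrt{\E[\bar P(S,s')^2]}
\le\frac{2B}{\sqrt N}\sum_{s'}\sqrt{C\mu(s')\,\E[\bar P(S,s')]}
\le2B\sqrt{\frac CN}.
\end{align*}
The first step is the contraction inequality for $1$-Lipschitz maps. The last is the Cauchy--Schwarz inequality, since the rows of $\bar P$ sum to at most one.

For a class of $[0,B]$-valued functions, with probability at least $1-\delta/3$, no mean exceeds its empirical mean by more than twice this Rademacher average plus $B\sqrt{\ln(3/\delta)/(2N)}$ \citep[Theorem~3.3]{mohri18}. By the choice of $N$, on this event
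\begin{equation}\label{eq:uniform}
\mu^\top e_g\le\frac1N\sum_je_g(s_j)+\frac\eta C\qquad\text{for all }g\in[-2B,B]^{\St}.
\end{equation}

Now let $U$ satisfy \eqref{eq:anchors} and take $g=v-U$. The left half of \eqref{eq:psi} gives $e_g(s_j)=0$ for all $j$, so $\mu^\top e_g\le\eta/C$ by \eqref{eq:uniform}. The right half gives
\[
L_\pi v-3B\beta_\pi-LU\le\gamma P_\pi g-3B\beta_\pi\le\gamma\psi_g\le4\eta+e_g .
\]
Since $LU\ge0$, it follows that $L_Cv\le LU+4\eta+e_g$. Finally, every state $s$ and action $a$ satisfy
\[
(P_ae_g)(s)\le C\mu^\top e_g+B\beta(s,a)\le\eta+B\beta(s,a).
\]
Combining the last two inequalities,
\[
r(s,a)+\gamma(P_aL_Cv)(s)-3B\beta(s,a)\le r(s,a)+\gamma(P_aLU)(s)+5\eta .
\]
Maximize over $a$ and use $L^2U\ge0$.
\end{proof}

Coverage is used twice in this proof. One covered step smooths $U$, so that an inequality on the sample extends to most of $\mu$. A second covered step averages the remaining error, so that the inequality extends to every state.

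\section{Approximation Error Bounds}\label{sec:error}

This section compares the covered bound with the DRADP bound and with true returns. By Theorem~\ref{thm:main} below, each comparison is also a guarantee on the computed policy, up to an additive $\epsilon$.

For a deterministic policy $\pi$, let $Z_k(\pi)$ be the set of states that can be reached from some state by exactly $k$ steps of $\pi$. Thus $Z_0(\pi)=\St$, and $\pi$ never leaves $Z_k(\pi)$. Define
\[
\beta_k(\pi)=\max_{s\in Z_k(\pi)}\beta(s,\pi(s)).
\]
The policies in \eqref{eq:intro} are those with $\beta_0(\pi)=0$. A larger $k$ gives the policy $k$ arbitrary steps in which to recover from an unusual state.

\begin{thm}\label{thm:error}
Let $\pi$ be a deterministic policy.
\begin{enumerate}
\item[(i)] If $\beta_k(\pi)=0$, then $\tilde\rho_{C,k}\ge\tilde\rho(\pi)$.
\end{enumerate}
Let $v$ be such that $v-t\in\rep$ for all $t\in[0,H]$.
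\begin{enumerate}
\item[(ii)] We have $\rho(\pi)-\tilde\rho_{C,k}\le 2H\|v-v_\pi\|_\infty+3HB\beta_k(\pi)$.
\item[(iii)] If $\pi$ is greedy for $v$, then $\rho^\star-\tilde\rho_{C,k}\le2H\|v-Lv\|_\infty+3HB\beta_k(\pi)$.
\end{enumerate}
\end{thm}

\begin{proof}
We claim that every $f\in\rep$ with $f\le L_\pi f-3B\beta_k(\pi)$ is a certificate. On $Z_k(\pi)$ we have $L_Cf\ge f$. Since $\pi$ never leaves this set, also $L_C^2f\ge f$ there. The rows of $P_\pi^k$ are supported on $Z_k(\pi)$, so at all states
\[
\bar L^kL_C^2f\ge L_\pi^kL_C^2f\ge L_\pi^kf\ge f .
\]
This proves the claim and (i).

For the other parts, put $t=H\bigl(\|v-L_\pi v\|_\infty+3B\beta_k(\pi)\bigr)$ and recall that $\|v-L_\pi v\|_\infty\le(1+\gamma)\|v-v_\pi\|_\infty$. The right sides of (ii) and (iii) are at least $t$, so both are trivial if $t>H$. Otherwise the claim applies to $f=v-t$ and gives $\tilde\rho_{C,k}\ge\alpha^\top v-t$. Part (ii) follows from $\rho(\pi)\le\alpha^\top v+\|v-v_\pi\|_\infty$ and $1+(1+\gamma)H=2H$. Part (iii) follows from $\rho^\star\le\alpha^\top v+H\|v-Lv\|_\infty$.
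\end{proof}

Part (iii) recovers, with the same constant, the Bellman residual bound that \citet{petrik12} proves for the exact solution of the bilinear program. Part (ii) applies to any policy, so it remains informative when $v^\star$ is far from the features. Bounded density ratios are not essential either. Since $[x-y]_+\le x^2/(4y)$, a second-moment bound $\sum_{s'}P_\pi(s,s')^2/\mu(s')\le C_2$ at all states gives $\beta_0(\pi)\le C_2/(4C)$, and a polynomially large $C$ makes the penalty negligible.

\citet{petrik12} also states a loss bound with no factor $H$, namely $\min\{\alpha^\top(v^\star-v):v\in\rep,\ v\le v^\star\}$. We do not use it, because it fails as stated: its proof treats $v\le v^\star$ as equivalent to $v\le L_{\pi^\star}v$. For a counterexample, use only the constant feature and let $\gamma>1/2$. In the initial state one may stay with reward $1/2$, or move with reward $0$ to an absorbing state with reward $1$. Then $\tilde\rho(\pi)=H\min_sr_\pi(s)$, so DRADP stays and loses $(\gamma-1/2)H$. The stated bound is zero, by $v=\gamma H\one$.

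\section{Computational Model}\label{sec:comp}

We now give an algorithm that attains the covered bound. For a target accuracy $\epsilon\in(0,H]$, put
\[
\eta=\frac{\epsilon}{10H},\qquad\kappa=\frac B\eta=\frac{10BH}{\epsilon}\ge10 .
\]
The algorithm accesses $\rep$ only through the following kind of subroutine.

\begin{defn}
A \emph{learner} maintains a function $h\in[-B,B]^{\St}$ and updates it after each \emph{correction} $(p,\sigma)$, where $p$ is a distribution on observed states and $\sigma\in\{-1,+1\}$. The correction is \emph{valid for} $v$ if $\sigma p^\top(v-h)\ge\eta$ for the current $h$. The learner has \emph{mistake bound} $M$ if every sequence of corrections that are all valid for the same $v\in\rep$ has length at most $M$.
\end{defn}

The perceptron \citep{novikoff62} and weighted majority \citep{littlestone94} provide such learners.

\begin{lem}\label{lem:learner}
In the linear case there is a learner with $M\le\kappa^2$. For a finite class there is a learner with $M\le2\kappa^2\ln|\rep|$.
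\end{lem}
\begin{proof}
In the linear case let $h=\Phi\theta$, starting from $\theta=0$. On a correction, add $\sigma\eta\Phi^\top p$ to $\theta$ and project onto the ball of radius $B$. If the correction is valid for $\Phi\theta^\circ\in\rep$, then $\|\theta-\theta^\circ\|_2^2$ falls by at least $2\eta^2-\eta^2$. It starts at no more than $B^2$.

For a finite class let $h$ be a weighted mean of its members, starting from unit weights. On a correction, multiply the weight of each $f$ by $\exp(\eta\sigma p^\top(f-h)/B^2)$. By Hoeffding's lemma the total weight grows by a factor of at most $\exp(1/(2\kappa^2))$. The weight of $v$ grows by a factor of at least $\exp(1/\kappa^2)$.
\end{proof}

The policy is obtained by a short lookahead. For $U\in[0,B]^{\St}$ let
\[
W=\bar L^{k+1}U,\qquad q(s,a)=r(s,a)+\gamma(P_aW)(s).
\]
Both take values in $[0,B]$. We estimate $q$ by $\hat q=\hat q_{k+1}$, where $\hat w_0=U$ and
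\[
\hat q_i(s,a)=r(s,a)+\frac\gamma m\sum_{l=1}^m\hat w_i(s'_l),\qquad
\hat w_{i+1}(s)=\max\Bigl\{U(s),\max_a\hat q_i(s,a)\Bigr\}.
\]
Each average uses $m\ge2$ fresh successors $s'_l$ of $(s,a)$. The policy $\pi_U$ computes $\hat q(s,\cdot)$ afresh at every step and takes a maximizing action. It is a stationary randomized policy, and it uses at most $2(|\Ac|m)^{k+2}$ simulator calls per step. We call a lookahead \emph{accurate} if $|\hat q(s,a)-q(s,a)|\le\eta$ for all $a$.

\begin{lem}\label{lem:look}
A lookahead is inaccurate with probability at most
\[
\delta_m=2(|\Ac|m)^{k+2}\exp\Bigl(-\frac{2m}{(k+2)^2\kappa^2}\Bigr).
\]
\end{lem}
\begin{proof}
The recursion forms at most $(|\Ac|m)^{k+2}$ averages. For an average at level $i$, consider the mean of the exact function $\bar L^iU$ over the same successors. By Hoeffding's inequality, except with probability $\delta_m$, all these means are within $\eta/(k+2)$ of their expectations. By Lemma~\ref{lem:basic}(ii), the functions $\bar L^iU$ obey the same recursion as $\hat w_i$, with expectations in place of averages. The error therefore grows by at most $\eta/(k+2)$ at each of the $k+2$ levels.
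\end{proof}

The algorithm keeps one learner for each triple $(j,a,c)$, where $j\le N$, $a\in\Ac$ and $c\in\{-B,-B+\eta,-B+2\eta,\dots\}\cap[-B,B]$. The triple stands for the guess that the unknown certificate satisfies $(P_av)(s_j)\ge c$. A learner is deleted as soon as it receives its $(M+1)$st correction.

To \emph{raise} the learner $(j,a,c)$, draw $m$ fresh successors of $(s_j,a)$, with empirical distribution $\hat p$, and \emph{check} whether $\hat p^\top h\ge c-2\eta$. If the check fails, give the correction $(\hat p,+1)$. Repeat until a check passes or the learner is deleted. The algorithm is as follows.

\begin{enumerate}
\item Draw $s_1,\dots,s_N$ from $\mu$. Create all the learners and raise each of them.
\item Let $U$ be the pointwise maximum of zero and the functions of the remaining learners. Run $\ell$ episodes of $\pi_U$, each of $T$ steps and starting from $\alpha$. A visited state $s$ is a \emph{violation} if the lookahead there gives $U(s)>\max_a\hat q(s,a)+7\eta$. If no violation occurs, return $\hat\pi=\pi_U$.
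\item At the first violation $s$, choose a learner with $h(s)=U(s)$; one exists because $U(s)>0$. Give it the correction $(\one_s,-1)$, where $\one_s$ is the point mass at $s$. Raise it, unless it was deleted, and go to step~2.
\end{enumerate}

The parameters are set for a confidence level $\delta\in(0,1)$. Take the least $N$ allowed by Theorem~\ref{thm:sampling}. Let $K\le N|\Ac|(2\kappa+1)$ be the number of learners, and put
\[
R=K(M+1),\quad T=\lceil H\ln\kappa\rceil,\quad
\ell=\Bigl\lceil2\kappa\ln\frac{3(R+1)}\delta\Bigr\rceil,\quad J=K+R+(R+1)\ell T .
\]
Let $m\ge2$ be the least integer with $\delta_m\le\delta/(3J)$. Then $m=\tilde O((k+2)^3\kappa^2)$, where $\tilde O$ hides factors polylogarithmic in $C,|\Ac|,\kappa,M,k$ and $1/\delta$.

\begin{thm}\label{thm:main}
For every MDP and every distribution $\mu$, with probability at least $1-\delta$,
\[
\rho(\hat\pi)\ge\tilde\rho_{C,k}-\epsilon .
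\]
The algorithm always stops, after $\tilde O\bigl(C^3|\Ac|H(M+1)\kappa^4\bigr)\cdot(|\Ac|m)^{k+2}$ simulator calls. In the linear case it uses $O(Kd)$ arithmetic operations per call, and so it runs in polynomial time for every fixed $k$. For $k=0$ the number of calls is then $\tilde O(C^3|\Ac|^3H\kappa^{10})$.
\end{thm}

\begin{proof}
\emph{Cost.} At most $R$ corrections are given. Hence step~2 runs at most $R+1$ times and performs at most $(R+1)\ell T$ lookaheads. Every check is either a learner's first or follows a correction, so there are at most $K+R$ checks. The number of calls follows from $K=\tilde O(C^3|\Ac|\kappa^3)$ and Lemma~\ref{lem:learner}. In the linear case, evaluating $U$ at a state takes $O(Kd)$ operations, which dominates the other work per call.

\emph{Good events.} If there is no certificate, there is nothing to prove. Otherwise fix a certificate $v$ that attains $\tilde\rho_{C,k}$. Each of the following events has probability at least $1-\delta/3$.
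\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{thm:sampling} holds for $v$.
\item[(b)] Every lookahead in the run is accurate, and every check of a learner $(j,a,c)$ satisfies
\[
\hat p^\top v\ge(P_av)(s_j)-\eta,\qquad\hat p^\top h\le(P_ah)(s_j)+\eta .
\]
\item[(c)] For the returned $U$, an episode of $T$ steps contains a violation with probability at most $1/(2\kappa)$.
\end{enumerate}
For (b), note that $h$ and $U$ are fixed before the relevant samples are drawn. By Hoeffding's inequality, a check breaks one of its two conditions with probability at most $2\exp(-m/(2\kappa^2))\le\delta_m$. Lemma~\ref{lem:look} covers the lookaheads, and there are at most $J$ checks and lookaheads in total. For (c), a function $U$ with a larger violation probability survives $\ell$ episodes with probability at most $e^{-\ell/(2\kappa)}\le\delta/(3(R+1))$. We assume from now on that all three events hold.

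\emph{Correct guesses survive.} Call the learner $(j,a,c)$ \emph{correct} if $c\le(P_av)(s_j)$. We show by induction over the run that correct learners receive only corrections that are valid for $v$. In particular, they are never deleted.

An upward correction of a correct learner is valid, because (b) gives
\[
\hat p^\top v\ge c-\eta>\hat p^\top h+\eta .
\]

For the downward corrections, consider the start of step~2. For each $(j,a)$ there is a correct learner with $c>(P_av)(s_j)-\eta$. It is present by the induction hypothesis, and its current function passed a check. By (b),
\[
(P_aU)(s_j)\ge(P_ah)(s_j)\ge c-3\eta\ge(P_av)(s_j)-4\eta .
\]
Thus $U$ satisfies \eqref{eq:anchors}. Using in turn the certificate inequality, event (a), and Lemma~\ref{lem:basic}(iii), we obtain at every state
\begin{equation}\label{eq:dominate}
[v]_+\le\bar L^kL_C^2v\le\bar L^kL^2U+5\eta\le LW+5\eta .
\end{equation}
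If $s$ is a violation, the learner corrected in step~3 therefore has
\[
h(s)=U(s)>\max_a\hat q(s,a)+7\eta\ge(LW)(s)+6\eta\ge v(s)+\eta .
\]
This correction is valid too, which completes the induction. In particular, \eqref{eq:dominate} holds for the returned $U$.

\emph{Return.} Fix the returned $U$, and let $S_0,A_0,S_1,\dots$ be a new trajectory of $\hat\pi$. Define
\[
\Delta_0=[v]_+(S_0)-q(S_0,A_0),\qquad\Delta_t=W(S_t)-q(S_t,A_t)\quad(t\ge1).
\]
Each $\Delta_t$ is at most $B$. Since $\E\,r(S_t,A_t)=\E[q(S_t,A_t)-\gamma W(S_{t+1})]$, summing over $t$ gives
\begin{equation}\label{eq:telescope}
\alpha^\top[v]_+-\rho(\hat\pi)=\sum_{t\ge0}\gamma^t\,\E\Delta_t .
\end{equation}

Let $G$ be the event that the first $T$ lookaheads are accurate and find no violation. By (c) and $J\ge\ell T\ge2\kappa T$, its complement has probability at most $1/(2\kappa)+T\delta_m\le1/\kappa$. On $G$, for $t<T$,
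\[
q(S_t,A_t)\ge\max_a\hat q(S_t,a)-\eta\ge\max\bigl\{(LW)(S_t)-2\eta,\ U(S_t)-8\eta\bigr\}.
\]
Together with \eqref{eq:dominate}, this gives $\Delta_0\le7\eta$. Lemma~\ref{lem:basic}(ii) gives $W\le\max\{U,LW\}$, so also $\Delta_t\le8\eta$ for $1\le t<T$. The right side of \eqref{eq:telescope} is therefore at most
\[
8H\eta+HB/\kappa+\gamma^THB\le10H\eta=\epsilon .\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} and Theorem~\ref{thm:error}(i), with $k=0$, prove \eqref{eq:intro}. This does not conflict with the NP-hardness of the bilinear program. The algorithm finds neither the best certificate nor its policy, and $\hat\pi$ need not be greedy for any representable function. \citet{petrik12} asked whether other representations of policies have better properties than greedy ones. The maximum of representable functions, followed by two steps of lookahead, is such a representation. For a finite nonlinear class the same algorithm makes $\tilde O(\ln|\rep|)$ simulator calls, as a function of the class size, although its running time is then linear in $|\rep|$.

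\section{Lower Bounds}\label{sec:lower}

This section shows that the conditions on the certificate cannot be weakened in the most natural ways. In both constructions $H=100n$, and there are two absorbing states: $\top$, with reward one, and $\bot$, with reward zero. All other rewards are zero, and every other state has an action \emph{quit} that leads to $\bot$. A planner has \emph{budget} $Q$ if it makes at most $Q$ draws in total while computing its policy and executing it once until absorption. The transitions of that execution are included in the count.

\begin{lem}\label{lem:coins}
Suppose that a procedure learns about a family of independent fair coins only through at most $Q$ adaptive tests. Each test asks whether $n$ specified distinct coins all take specified values. Then some test succeeds with probability at most $Q2^{-n}$.
\end{lem}
\begin{proof}
The run in which every test is answered negatively is independent of the coins. Each of its tests is true with probability $2^{-n}$. If none is true, it coincides with the real run.
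\end{proof}

Definition~\ref{def:cert} constrains states that the good policy never visits. The next theorem shows that neither the Bellman inequality nor coverage can be dropped at those states. The first part of the construction is a combination lock with random observations, of the kind used by \citet{krishnamurthy25}.

\begin{thm}\label{thm:offpath}
For every $n$ there is a distribution over MDPs with three actions, $n+1$ features, $C=n+3$ and $B$ polynomial in $n$, with the following properties. Each MDP has a representable $v$ with $\alpha^\top v\ge0.96H$, and two deterministic policies $\pi_1,\pi_2$. The policies agree on the support of $\mu$ and never leave it, $\alpha\le C\mu$, and
\begin{enumerate}
\item[(i)] $v\le L_{\pi_1}v$ at all states;
\item[(ii)] $P_{\pi_2}(s,\cdot)\le C\mu$ at all states.
\end{enumerate}
Nevertheless, every planner with budget $Q\le2^n$ has expected return at most $2Q2^{-n}H$.
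\end{thm}

\begin{proof}
There are levels $0,\dots,n$, each with $2\cdot4^n$ states. In each level a uniformly random half of the states is \emph{good}. Each good state below level $n$ has an independent random correct action in $\{0,1\}$, which leads to a uniform good state of the next level. The other action, and both actions at a bad state, lead to a uniform bad state of the next level.

At level $n$, actions $0$ and $1$ lead from good states to $\top$, and from bad states to the root of a binary tree of depth $n$. In the tree these actions choose a child. One uniformly random leaf $w\in\{0,1\}^n$ leads to $\top$, and the other leaves lead to $\bot$. The distribution $\alpha$ is uniform on the good states of level $0$. The distribution $\mu$ is the equal mixture of $\top$, $\bot$ and the $n+1$ uniform distributions on the good states of each level.

Let $v(\top)=H$ and $v(\bot)=0$, and let $v=H\gamma^{2n+2-i}$ on all of level $i$. At a tree node $x\in\{0,1\}^i$ let
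\[
v(x)=H\gamma^{n+1-i}\bigl(1-|\{j\le i:x_j\ne w_j\}|\bigr).
\]
The function $v$ is affine in $w$, with polynomially bounded coefficients that reveal none of the random choices. These coefficients, rescaled, are the features. Also $\alpha^\top v=H\gamma^{2n+2}\ge0.96H$.

Both policies take the correct action at good states, and action $0$ at the good states of level $n$. Elsewhere $\pi_2$ quits, which gives (ii). The policy $\pi_1$ takes action $0$ at bad states and leaves, and action $w_{i+1}$ at tree nodes of depth $i<n$. Substitution gives (i).

Consider a planner with budget $Q$. Except with probability $Q^2/4^n\le Q2^{-n}$, no state of levels $0,\dots,n$ is drawn twice. By symmetry, the name of a newly drawn state is uniform among the unused names of its level, whether it is good or bad. We may therefore couple the run with one in which every such draw creates a new state with an uninformative name.

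In that run, the level states that descend from the initial state of the execution form a tree. Attach to each of them a fair coin, which is its correct action if the state is good. A descendant at level $n$ is good exactly when the $n$ coins above it match the actions taken. The planner learns about these coins and about the bits of $w$ only by stepping from such a descendant or from a leaf. Each such step is a test as in Lemma~\ref{lem:coins}, and the execution reaches $\top$ only if a test succeeds.
\end{proof}

By (i), it is not enough that $\mu$ covers the occupancy distribution of a policy with a nearly optimal DRADP bound. By (ii), the Bellman inequality cannot be replaced by a $\mu$-weighted residual, since $[v-L_{\pi_2}v]_+$ vanishes on the support of $\mu$. Moreover, $v\le L^{2n+2}(H\one_\top)$ and $L_C^2v\ge H\one_\top$, so $v$ is a certificate of depth $2n+2$. The exponential dependence on $k$ in Theorem~\ref{thm:main} is therefore necessary.

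One may also ask whether it suffices to cover the two-step transitions. We show that it does not, under the following assumption on local pseudorandom generators \citep[Assumption~2.1]{daniely21}.

\begin{asm}\label{asm:prg}
For every constant $c>1$ there are a constant $b$ and a predicate $\Psi:\{0,1\}^b\to\{0,1\}$ with the following property. Let $w\in\{0,1\}^n$ be uniform, and let $I_1,\dots,I_{n^c}$ be independent uniform $b$-tuples of distinct indices. No polynomial-time algorithm distinguishes, with advantage above $1/3$, the pairs $(I_j,\Psi(w_{I_j}))$ from pairs $(I_j,y_j)$ with independent uniform bits $y_j$.
\end{asm}

\begin{thm}\label{thm:twostep}
Consider the linear case and MDPs in which $(P_\pi P_{\pi'})(s,\cdot)\le C\mu$ for all states $s$ and all policies $\pi,\pi'$. Under Assumption~\ref{asm:prg}, no planner achieves $\rho(\hat\pi)\ge\max_\pi\tilde\rho(\pi)-H/10$ with probability $0.9$ in all these MDPs, if its time for computing the policy and for each decision is polynomial in $d,B,C,|\Ac|$ and $H$.
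\end{thm}

\begin{proof}
An \emph{item} is a pair $x=(I,y)$ of a $b$-tuple and a bit. It is \emph{good} if $y=\Psi(w_I)$, and \emph{bad} otherwise. Its score is
\[
\chi(x)=1-\sum_{j\in I}(1-w_j)-|y-\Psi(1,\dots,1)|.
\]
The item is \emph{marked} if $\chi(x)=1$. Marked items are good, and all other items have $\chi(x)\le0$. We add a special good and marked item $\ast$ with score one. A \emph{menu} for $x$ consists of $n$ independent items with uniform tuples. If $x$ is good, a fair coin decides whether each of them is good. If $x$ is bad, all of them are bad.

A state $(i,x,x_1,\dots,x_n)$ consists of a level $i\in\{0,\dots,n\}$, an item and a menu. The initial state has level $0$, item $\ast$ and a random menu. Below level $n$, action $a\in\{1,\dots,n\}$ leads to level $i+1$ with item $x_a$ and a fresh menu for $x_a$. At level $n$ these actions lead to $\top$ if $x$ is good, and to $\bot$ otherwise. There is one exception: if $x$ is marked and no item of the menu is, they lead directly to $\top$.

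Let $\mu$ be the equal mixture of $\top$, $\bot$ and, for each level $1,\dots,n$, a uniform item with a fresh menu. An item chosen in any way from a fresh menu has a law at most $2n$ times the uniform one. Hence the two-step condition holds with $C=2n(n+2)$.

Let $v=H\gamma^{n+1-i}\chi(x)$ at these states, with $v(\top)=H$ and $v(\bot)=0$. Then $v\le Lv$. Indeed, at a marked item one moves to a marked item or to $\top$, and at any other item one quits. Thus $\max_\pi\tilde\rho(\pi)\ge H\gamma^{n+1}\ge0.98H$. The function $v$ is affine in $w$, and its coefficients give $n+1$ features that can be computed without $w$.

For large $n$, all the parameters are bounded by polynomials in $n$ that do not depend on $b$. A planner as in the statement therefore computes and executes its policy in time $n^{c'}$, with $c'$ independent of $b$. Take $b$ and $\Psi$ from Assumption~\ref{asm:prg} for $c=c'+2$.

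Given the pairs $(I_j,y_j)$, simulate the planner and one execution for at most $n^{c'}$ steps. To generate an item, first decide its label, good or bad, and store the label privately. Then take an unused pair, flipping its bit if the label is bad. Use the stored labels for the transitions, and ignore the exception. Accept if the execution reaches $\top$.

Suppose that $y_j=\Psi(w_{I_j})$. With probability $1-o(1)$, at least $n/3$ bits of $w$ are ones. Each item in the menu of a good item is then marked with probability at least $4^{-b}/2$, so each generated state is exceptional with probability $e^{-\Omega(n)}$. Apart from these events the simulation is exact. A return is at most $H$ times the probability of reaching $\top$. We therefore accept with probability at least $0.9\cdot0.88-o(1)>3/4$.

Suppose instead that the bits $y_j$ are uniform. Then the items are independent of their labels, and with probability $1-o(1)$ no menu is generated twice. A level-$n$ descendant of the initial state of the execution is good exactly when the $n$ coins along its path all chose the label good. By Lemma~\ref{lem:coins}, we accept with probability $o(1)$. The advantage exceeds $1/3$, which is a contradiction.
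\end{proof}

\section{Conclusion}

The DRADP bound of a single covered policy can be attained in polynomial time, whatever the rest of the MDP looks like. The method replaces the bilinear program by separate learners, one for each local guess, and two covered steps make their pointwise maximum safe to use at every state. The lower bounds show that coverage along the good policy's own trajectories is statistically insufficient, and that coverage of two-step transitions is computationally insufficient under Assumption~\ref{asm:prg}.

The result is theoretical. We have not optimized the exponents or run experiments, and the policy needs the simulator at decision time. It remains open whether nonlinear classes can be handled efficiently with a batch regression oracle in place of an online learner.

\appendix
\section{Basic Properties of the Operators}

\begin{lem}\label{lem:basic}
The following hold for every $u\in\mathbb R^{\St}$ and all integers $i,k\ge0$.
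\begin{enumerate}
\item[(i)] The operators $L_\pi$, $L$, $\bar L$ and $L_C$ are monotone. Both $L$ and $\bar L$ map $[0,B]^{\St}$ into itself, and $\bar L(u+t)\le\bar Lu+t$ for $t\ge0$.
\item[(ii)] $\bar L^{i+1}u=\max\{u,L\bar L^iu\}\le\max\{u,L\bar L^{i+1}u\}$.
\item[(iii)] $\bar L^kL^2u\le L\bar L^{k+1}u$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from the definitions, from $1+\gamma B\le B$, and from $L(u+t)=Lu+\gamma t$.

For (ii), the sequence $\bar L^iu$ is nondecreasing, and hence so is $L\bar L^iu$. Unrolling the definition gives $\bar L^{i+1}u=\max\{u,Lu,L\bar Lu,\dots,L\bar L^iu\}$, and both claims follow.

For (iii), every function $f$ satisfies $L\bar Lf\ge\max\{Lf,L^2f\}=\bar LLf$. Applying this $k$ times gives $L\bar L^{k+1}u\ge\bar L^kL\bar Lu\ge\bar L^kL^2u$.
\end{proof}

\end{document}
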